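# Two-Clock Weighted Timed Games with a Gap around Zero: Decidability and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Value Problem for turn-based weighted timed games is undecidable with two clocks. Guilmant, Ouaknine, Vialard and Wuttke gave a 3ExpTime algorithm for the two-clock games that are almost divergent.

We determine the exact complexity of this problem, and we do so for a larger class. Call a game *gapped* if every run along a cycle of its region graph has weight 0 or at least 1 in absolute value. Unlike almost divergence, this allows cycles of both signs in one component. For gapped two-clock games with integer weights and binary constants, the Value Problem and the Existence Problem are complete for alternating doubly exponential time with exponentially many alternations. In particular, both are in 2ExpSpace. With unary constants, both are complete for alternating exponential time with polynomially many alternations. The lower bounds already hold for divergent two-clock games with non-negative weights.

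## 1 Introduction

A weighted timed game (WTG) is played on a timed automaton [2] whose locations and transitions carry integer weights. Player Min tries to reach a goal at low cost, and player Max opposes her. Given a threshold $c$, the *Value Problem* asks whether the infimum of the costs that Min can guarantee is at most $c$. The *Existence Problem* asks whether she can guarantee $c$ itself.

The Value Problem is decidable with one clock [16]. Guilmant, Ouaknine, Vialard and Wuttke [12] proved it undecidable with two clocks, even for non-negative weights and under a time bound. Vialard and Ouaknine [18] have since shown that time-bounded values can be approximated.

Exact algorithms for several clocks restrict the weights of cycles. In a *divergent* game, these weights stay away from 0. Such games are decidable [5], in 3ExpTime [7]. An *almost divergent* game may also have cycles of weight 0, provided that no strongly connected component contains cycles of both signs. These games are undecidable in general [6]. With two clocks they are decidable, as shown by Vialard [17] for non-negative weights and in [12] for arbitrary weights, with a 3ExpTime bound. The best earlier lower bound that we know for them is the ExpTime-hardness of unweighted two-clock games [15].

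| Two-clock games | Value Problem, earlier bounds | Value and Existence, this paper |
|---|---|---|
| Divergent | ExpTime-hard [7, 15], in 3ExpTime [7] | **2AExp(exp)-complete** |
| Almost divergent | ExpTime-hard [15], in 3ExpTime [12] | **2AExp(exp)-complete** |
| Gapped | not known to be decidable | **2AExp(exp)-complete** |
| Unrestricted | undecidable [12] | |

*Table 1. The two-clock landscape, with binary constants.*

### Contributions

We remove the sign condition on components, treat the Existence Problem as well, and prove matching complexity bounds. The classes of games and the complexity classes are defined in Section 2.

**Theorem 1.** *For turn-based gapped two-clock WTGs with integer weights, the Value Problem and the Existence Problem are*

1. *2AExp(exp)-complete when constants are written in binary;*
2. *AExp(poly)-complete when constants are written in unary.*

*The lower bounds hold for divergent two-clock WTGs with non-negative weights. The same completeness results therefore hold for almost divergent two-clock WTGs.*

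Section 3 proves the lower bounds. As in Fischer and Rabin's lower bound for real addition [11], repeated squaring produces very large numbers. Their formulas use several real variables at once, whereas a two-clock game retains only one real number after a reset. We get around this by adding grids of slightly different spacings.

Sections 4 and 5 prove the upper bounds, by defining Min's winning positions with a short formula of real addition. Isolating the cycles of weight 0 in a *kernel* is an idea from [6, 7]. Analysing a two-clock kernel through the difference of the clocks is an idea from [12, 17]. The new points are the treatment of components with cycles of both signs, and a description of the solution of a kernel by polynomially many real parameters.

Our lower bound also bears on two earlier estimates.

- Table 1 of [7] lists a 2ExpTime bound for divergent games with non-negative weights, derived from [1, 5]. By Theorem 1, that bound can hold only if 2ExpTime = 2AExp(exp).
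- The complexity analysis of [12] counts doubly exponentially many affine pieces in a value function. There can be triply exponentially many (Remark 11). Our proof does not use that count, and it confirms membership in 3ExpTime.

## 2 Definitions

Throughout, there are two clocks $x,y$. A **WTG** has finitely many locations, each owned by Min or Max, among them an initial location and some goal locations. It has finitely many transitions, none of which leaves a goal. A transition carries a set of clocks to reset and a guard, which is a conjunction of comparisons between a clock and a natural number. Transitions and locations have integer weights. The weight of a location is called its *rate*.

In a configuration $(\ell,\nu)$, the owner of $\ell$ makes a **step** by choosing a delay $d\ge0$ and a transition whose guard holds at $\nu+d$. The resets are then applied. The weight of the step is $d$ times the rate of $\ell$, plus the weight of the transition. A *run* is a sequence of consecutive steps, and its weight is the sum of their weights. A *play* is a maximal run. Its cost is its weight if it ends in a goal, and $+\infty$ otherwise.

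The **value** $\mathsf{Val}(\ell,\nu)$ is the infimum, over strategies of Min, of the supremum of the costs of the resulting plays. When a step is available, the value is the infimum (for Min) or supremum (for Max), over steps, of the weight of the step plus the value reached. The Value and Existence Problems refer to a rational threshold and to the initial location with both clocks at 0. We write $\mathsf{Val}(\mathcal G)$ for the value there.

Let $M$ be the largest constant in a guard. Guards do not distinguish clock values above $M$, so we identify them and write $\top$. Two valuations lie in the same **region** if they satisfy the same comparisons with $0,\dots,M$ and, when neither clock is $\top$, order the two fractional parts in the same way.

The vertices of the **region graph** $\mathcal R$ are the pairs $(\ell,r)$ of a location and a region. An edge $e$ from $(\ell,r)$ consists of a transition from $\ell$ and a region $r_e$ that satisfies its guard and can be reached from $r$ by waiting. Its target is obtained by applying the transition to $r_e$. A step *follows* $e$ if it takes this transition from a valuation in $r_e$. We keep only the vertices reachable from the initial one. A *cycle* is a non-empty closed path, not necessarily simple.

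**Definition 2.** A WTG is **gapped** if every run following a cycle of $\mathcal R$ has weight in $(-\infty,-1]\cup\{0\}\cup[1,\infty)$. A gapped WTG is **almost divergent** if no strongly connected component has such runs of both positive and negative weight. An almost divergent WTG is **divergent** if no such run has weight 0.

A location of rate 0 with loops of weights $1$ and $-1$ is gapped but not almost divergent. So is a pair of cycles that both restore a valuation $(\delta,0)$, with weights $1+\delta$ and $-1-\delta$. We do not assume that clocks are bounded.

Consider alternating Turing machines that run in time $2^{a(n)}$ with at most $a(n)$ alternations. They define the class **AExp(poly)** when $a(n)=n^{O(1)}$, and **2AExp(exp)** when $a(n)=2^{n^{O(1)}}$. Both classes are closed under complement, and

$$\text{2NExpTime}\subseteq\text{2AExp(exp)}\subseteq\text{2ExpSpace}\subseteq\text{3ExpTime}.$$

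Hardness refers to polynomial-time many-one reductions.

## 3 Hardness

**Theorem 3.** *For divergent two-clock WTGs with non-negative weights, the Value and Existence Problems are 2AExp(exp)-hard with binary constants and AExp(poly)-hard with unary constants.*

### 3.1 Overview of the reduction

The reduction passes through circuits whose gates compute functions of one real variable.

**Definition 4.** A **circuit** is a sequence of gates, one of which is the output. Each gate defines a function $f:\mathbb R\to\mathbb R$ from earlier gates $g,g_1,g_2,h$ in one of the following ways.

- *Basic gates:* $f(p)$ is $0$, $g(p)\pm1$, $g(p)\pm p$, $\min\{g(p),h(p)\}$ or $\max\{g(p),h(p)\}$.
- *Search gates:* $f(p)=\max_{|t|\le3}\min\{g_1(p)-t,\ g_2(p)+t,\ h(p+t)\}$, or the same with min and max exchanged. One of the three terms may be omitted.
- *Sum gates:* $f(p)=\max_{|q|\le2}\min\{g(q),h(p-q)\}$. These are allowed only if $g,h\ge-1$ everywhere and $g(q)=-1$ for $|q|\ge2$.

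A gate of depth $d$ computes a $d$-Lipschitz function. We prove two propositions.

**Proposition 5.** *Fix an alternating machine running in time $2^{a(n)}$ with at most $a(n)$ alternations, where $a(n)$ is $n^e$ or $2^{n^e}$ for an integer $e\ge1$. From an input $u$ one can compute, in time polynomial in $a(|u|)$, a circuit whose output $f$ satisfies $f(0)>0$ if $u$ is accepted and $f(0)<0$ otherwise.*

**Proposition 6.** *Let $\mathcal P$ be a deterministic machine that, started on a blank tape, prints a circuit with output $f$ within $s$ steps. In time polynomial in $|\mathcal P|+\log s$, one can build a divergent two-clock WTG $\mathcal G$ with non-negative weights and an integer $c$ such that $\mathsf{Val}(\mathcal G)=f(0)+c$. The integer $c$ and all constants of $\mathcal G$ are bounded by a polynomial in $|\mathcal P|+s$.*

*Proof of Theorem 3.* Let $\mathcal P$ be the algorithm of Proposition 5 with $u$ built in, and apply Proposition 6. Then $\mathsf{Val}(\mathcal G)>c$ if $u$ is accepted, and $\mathsf{Val}(\mathcal G)<c$ otherwise. So both problems have a positive answer exactly when $u$ is rejected. The constants have polynomially many bits, and they have polynomial magnitude when $a$ is a polynomial. ∎

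Both propositions use **tableaux**. Take a deterministic one-tape machine that starts on the blank cell 1, has its input from cell 2 onwards, and never moves left of cell 1. Let $T$ exceed its running time and its input length by at least 4. Write each configuration as a word of length $T$, with a border symbol $\#$ in cell 0 and the state attached to the scanned symbol. Concatenate the successive configurations, repeating the last one for ever. The resulting sequence $\theta$ satisfies

$$\theta_{i+T+1}=\delta(\theta_i,\theta_{i+1},\theta_{i+2})\qquad(i\ge0)\tag{1}$$

for a local rule $\delta$ obtained from the machine. The final content of cell $i$ is $\theta_{T^2+i}$.

### 3.2 Computing small slopes

Fix an even integer $\beta\ge4$ and put $N_j=\beta^{2^j}$. A gate $f$ **represents** an affine function $\varphi$ on an interval if $f\le\varphi$ everywhere, with equality on that interval. Basic gates let us add any affine function with integer coefficients.

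**Lemma 7.** *With $O(\beta+J)$ gates one can represent on $[-1,1]$, for all $j\le J$, the functions*

$$\pm\frac p{N_j},\qquad\pm\frac p{N_j-1},\qquad\pm\frac1{N_j},\qquad\pm\Big(\frac1{N_j}-\frac1{N_{j+1}}\Big).$$

*Proof.* Suppose that $g$ represents $\varphi$ and that $h$ represents $q\mapsto\mu q$, where $\mu\ge0$. Consider the search gate

$$F(p)=\max_{|t|\le3}\min\{(g(p)-p)-t,\ h(p+t)\}.$$

Putting $q=p+t$ gives

$$F(p)\le\max_{q\in\mathbb R}\min\{\varphi(p)-q,\ \mu q\}=\frac{\mu}{1+\mu}\,\varphi(p).\tag{2}$$

The maximum in (2) is attained at $q^*=\varphi(p)/(1+\mu)$. So equality holds whenever $g(p)=\varphi(p)$, $h(q^*)=\mu q^*$ and $|q^*-p|\le3$.

We represent $\pm2p/N_j$ on $[-2,2]$ by induction on $j$. For $j=0$, apply (2) with $\varphi(p)=\mp p$ and $\mu=\beta/2-1$, and add $\pm p$. Here $|q^*|\le1$.

Assume the claim for $N=N_j$. We can then represent $(1-2/N)q$ on $[-2,2]$. Apply (2) with $\mu=1-2/N$ and $\varphi(p)=\mp2p$. For $|p|\le1$ we have $|q^*|\le N/(N-1)\le4/3$, so $F$ represents $\mp\frac{N-2}{N-1}p$ on $[-1,1]$. Adding $\pm p$ gives $\pm p/(N-1)$ on $[-1,1]$.

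Now apply (2) with $\mu=1/(N-1)$. This divides a represented function $\varphi$ by $N$, with equality wherever $g(p)=\varphi(p)$, $|\varphi(p)|\le1$ and $|p|\le2$. Dividing $\pm2p/N$ completes the induction. Dividing $\pm p$, $\pm1$ and $\pm(1-1/N)$ gives the remaining functions. ∎

### 3.3 Building fine grids

A gate $f$ **describes** the set $\{p:f(p)\ge0\}$. Basic gates give unions, intersections, and half-lines with integer coefficients. We use two further kinds of operation.

*Sums.* Suppose that $g$ describes $G\subseteq[-1,1]$ and $h$ describes $H$. The sum gate applied to $\max\{-1,\min\{g(q),1-|q|\}\}$ and $\max\{-1,h\}$ describes $G+H$.

*Quantifiers.* Let $l,r:[-1,1]\to[-3,3]$ be affine, with $\pm l$ and $\pm r$ represented on $[-1,1]$. If $h$ describes $H$, we can describe

$$\exists[l,r]\,H=\{p\in[-1,1]: p+t\in H\text{ for some }t\in[l(p),r(p)]\},$$
$$\forall[l,r]\,H=\{p\in[-1,1]: p+t\in H\text{ for all }t\in(l(p),r(p))\}.$$

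For the first set, use $\max_t\min\{r(p)-t,\,t-l(p),\,h(p+t)\}$. For the second, use $\min_t\max\{l(p)-t,\,t-r(p),\,h(p+t)\}$. In both cases, intersect with $[-1,1]$. Taking $l=r$ in the first set gives the preimage of $H$ under $p\mapsto p+l(p)$.

Let $\mathsf{Grid}(n)=\frac1n\mathbb Z\cap[-1,1]$.

**Lemma 8.** *The sets $\mathsf{Grid}(N_j)$ and $\mathsf{Grid}(N_j-1)$, for $j\le J$, can be described with a number of gates polynomial in $\beta+J$.*

*Proof.* The set $\mathsf{Grid}(\beta)$ is a union of $2\beta+1$ points. Suppose that $\mathsf{Grid}(N)$ is described, where $N=N_j$. We have $\mathsf{Grid}(n)+\mathsf{Grid}(n)=\frac1n\mathbb Z\cap[-2,2]$ for every $n$. Therefore

$$\mathsf{Grid}(N\pm1)=\{p\in[-1,1]:p\pm p/N\in\mathsf{Grid}(N)+\mathsf{Grid}(N)\}.$$

Since $N$ is even, $N-1$ and $N+1$ are coprime. So every $p\in\mathsf{Grid}(N^2-1)$ is the sum of a multiple of $1/(N-1)$ and a multiple of $1/(N+1)$. By moving an integer between the summands, we can put the first in $[0,1]$ if $p\ge0$, and in $[-1,0]$ otherwise. The second then lies in $[-1,1]$. Hence

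$$\mathsf{Grid}(N^2-1)=[-1,1]\cap\big(\mathsf{Grid}(N-1)+\mathsf{Grid}(N+1)\big).$$

Finally,

$$\mathsf{Grid}(N^2)=\{p\in[-1,1]:p+p/(N^2-1)\in\mathsf{Grid}(N^2-1)+\mathsf{Grid}(N^2-1)\}.$$

Lemma 7 supplies all the slopes used. ∎

We also need to know that a non-zero output is not too small.

**Lemma 9.** *If $f$ is a gate of depth $d$, then $f(0)$ is a rational number with $2^{O(d)}$ bits.*

*Proof.* We show by induction that there are finitely many affine functions, with rational coefficients of $2^{O(d)}$ bits, such that $f$ agrees with one of them at each point. Basic gates clearly preserve this.

For a search or sum gate, fix $p$. The expression being optimised is continuous, and at each point it agrees with one of finitely many affine functions of $p$ and the optimisation variable. Its optimum is attained at an endpoint, or where two of these functions with different slopes in that variable meet. In each case the optimum is affine in $p$, and its coefficients come from the old ones by a bounded number of arithmetic operations. So each level multiplies the number of bits by at most a constant. ∎

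### 3.4 Simulating the machine

*Proof of Proposition 5.* Put $a=a(|u|)$, $k=2a+2$ and $m=2^k$. We may assume that the alternating machine has binary branching.

**A game on words.** Start from the one-digit word $0$. In round $j=0,\dots,k-1$, a player appends $2^j$ digits. The existential player moves when $j$ is even, and the universal player when $j$ is odd. Each of the last $a+2$ rounds supplies at least $2^a$ digits, whose parities can serve as the choices in one phase of the machine.

Hence there is a deterministic machine $\mathcal D$, of size polynomial in $|u|$ and with running time polynomial in $m$, with the following property. The input $u$ is accepted if and only if the existential player can force a final word whose string of parities is accepted by $\mathcal D$. We let $\mathcal D$ accept by leaving a fixed tableau symbol $\mathsf{acc}$ in cell 1.

Pad the tableau alphabet of $\mathcal D$ and identify it with the digits $\Sigma=\{0,\dots,\beta-1\}$, where $\beta\ge4$ is even. Choose the width $T$ to be a power of two that is polynomial in $m$. Put $H=T^2$ and $L=4H=2^\kappa$, so that $\kappa=O(k)$.

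**Cyclic words.** Identify $z\in\Sigma^L$ with the number $0.zzz\ldots$ in base $\beta$. Apart from $0^L$ and $(\beta-1)^L$, the words correspond bijectively to the points of

$$Y=\mathsf{Grid}(N_\kappa-1)\cap(0,1)=\mathsf{Grid}(N_\kappa-1)\cap\forall[-1/N_\kappa,1/N_\kappa]\,[0,1].$$

No point of $Y$ has a terminating expansion. The words of $Y$ with $z_0=\sigma$ therefore form the set $Y\cap[\sigma/\beta,(\sigma+1)/\beta]$.

Let $\rho$ be rotation by one place to the left, that is, multiplication by $\beta$ modulo 1. For $P\subseteq Y$,

$$\rho^{2^j}P=\{p\in Y:p/N_j\in\mathsf{Grid}(N_j)+P\}.$$

We can thus rotate a described set by any amount using $O(\kappa)$ gates. In particular, we can describe any condition on a bounded number of given positions of $z$.

We can also describe $\bigcap_{0\le i<n}\rho^{-i}P$ for any $1\le n\le L$. Put $P_0=P$ and $P_{j+1}=P_j\cap\rho^{-2^j}P_j$. If $2^j\le n<2^{j+1}$, the required set is $P_j\cap\rho^{-(n-2^j)}P_j$.

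Call $z\in Y$ *valid* if the following conditions hold.

1. $z_H=z_{H+T}=\#$, the symbol $z_{H+1}$ is the initial head symbol, and $z_{H+i}$ is blank for $m+2\le i<T$.
2. For $0\le i<m$, the symbol $z_{H+2+i}$ is the tape symbol for the parity of $z_i$.
3. $z_{i+T+1}=\delta(z_i,z_{i+1},z_{i+2})$ for $H\le i<2H$.
4. $z_{2H+1}=\mathsf{acc}$.

By the preceding remarks, the set $V$ of valid words is described with a number of gates polynomial in $k+\beta$. By (1), a word $w\in\Sigma^m$ is a prefix of a valid word exactly when $\mathcal D$ accepts its parities.

**The rounds.** Let $S_j$ be the set of numbers $0.w$, for $w\in\Sigma^{2^j}$, such that the existential player wins from $w$. Then

$$S_k=\mathsf{Grid}(N_k)\cap\exists[0,1/N_k]\,V.$$

For $j<k$ we have

$$S_j=\mathsf{Grid}(N_j)\cap\begin{cases}\exists[0,\,1/N_j-1/N_{j+1}]\,S_{j+1}&\text{if $j$ is even,}\\[2pt]\forall[0,1/N_j]\ \exists[-1/N_{j+1},0]\,S_{j+1}&\text{if $j$ is odd.}\end{cases}$$

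In the odd case, the inner set is the union of the intervals $[q,q+1/N_{j+1}]$ for $q\in S_{j+1}$. It covers $(0.w,\,0.w+1/N_j)$ exactly when every extension of $w$ is winning.

We obtain a gate $g$ describing $S_0$, and $u$ is accepted if and only if $g(0)\ge0$. Truncate $g$ to values in $[-1,1]$. By Lemma 9 there is a $J$, linear in the depth of $g$, such that $g(0)<0$ implies $g(0)<-1/N_J$. Let $g'$ represent $1/N_J$, and output

$$f(p)=\max_{|t|\le3}\min\{g(p)-t,\ g'(p)+t\}.$$

Then $f(0)=(g(0)+1/N_J)/2$, which has the required sign. ∎

### 3.5 Controlling the register

We turn to Proposition 6. The circuit may be exponentially larger than the game, so the number of the current gate will be stored in a clock.

Put $D=(s+1)^2$ and $K=20D$. After inserting gates $\max\{g,g\}$, we may assume the following. The gates have numbers in $\{1,\dots,D-1\}$ and levels in $\{0,\dots,s\}$. Level 0 consists of the zero gates, and the inputs of a gate of level $d$ have level $d-1$. The output is gate 1, of level $s$.

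Modules are entered and left with $y=0$. The value $a$ of $x$ at these moments is the **register**. Writing $a=Ki+p$ with $-K/2\le p<K/2$, we call $i$ the **address** and $p$ the **offset**. Unless stated otherwise, locations belong to Min, weights are 0, and transitions have the guard $y=0$. The constant $M$ is fixed below.

**Shift$(n)$.** Wait until $x=M$ and reset $x$. In a second location, wait until $y=M+n$ and reset $y$. The two delays are $M-a$ and $a+n$, and the new register is $a+n$. This is the usual simulation of a bounded counter by two clocks [13].

**Pay$(\alpha)$.** This is Shift$(0)$ with rate $\alpha$ in the second location if $\alpha\ge0$, and with rate $|\alpha|$ in the first location otherwise. It costs $\alpha a$ or $|\alpha|(M-a)$, respectively.

**Test$(S)$.** Here $S\subseteq\{0,\dots,2KD^4\}$ is a set computable from the circuit in time polynomial in $s$. The module branches on whether $\lfloor a\rfloor\in S$. It adapts the countdown game of Jančar, Osička and Sawa [14].

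Take a machine, with $\mathcal P$ and $s$ built in, that writes the characteristic sequence of $S$ from cell 2 onwards. Let $\theta$ be its tableau, whose width $T$ is polynomial in $|\mathcal P|+s$. Min announces a bit $b$. Max either accepts, and play continues on branch $b$, or challenges. A challenge performs Shift$(T^2+2)$ and enters the location $\mathsf{check}_b$. For each tableau symbol $\sigma$, the location $\mathsf{check}_\sigma$ behaves as follows.

- If $x<T+1$, Min can move to the goal if $\theta_{\lfloor x\rfloor}=\sigma$, and is stuck otherwise. A bounded number of guards suffices, since the tape starts blank.
- If $x\ge T+1$, Min picks symbols with $\delta(\sigma_0,\sigma_1,\sigma_2)=\sigma$. Max picks $\iota\in\{0,1,2\}$. Play passes through Shift$(\iota-T-1)$ to $\mathsf{check}_{\sigma_\iota}$.

By (1) and induction on $\lfloor x\rfloor$, the location $\mathsf{check}_\sigma$ has value 0 if $\theta_{\lfloor x\rfloor}=\sigma$, and $+\infty$ otherwise. All values in our game are non-negative, so Max gains nothing by challenging a true announcement. The value on entering Test$(S)$ is therefore the value of the correct branch.

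**Jump$(\varphi)$.** Put $E=D^2$, and let $\varphi$ be a map from $\{1,\dots,E-1\}$ to itself that is computable from the circuit in time polynomial in $s$. This module changes the address $i$ to $\varphi(i)$ at no cost and keeps the offset. It consists of three loops, each controlled by a test.

1. Repeat Shift$(KE)$ until the address is $j+E\varphi(j)$ for some $1\le j<E$. Necessarily $j=i$.
2. Repeat Shift$(-K)$ until the address is a multiple of $E$. It is then $E\varphi(i)$.
3. Repeat Shift$(-K(E-1))$ until the address is below $E$. It is then $\varphi(i)$.

The game will contain a bounded number of tests. We use the same width $T$ for all of them, and set $M=2KD^4+T^2+3$.

### 3.6 Assembling the game

The game starts with Shift$(K)$ and enters a location $\mathsf{hub}$. From there, tests determine the type of the gate whose number is the current address. A zero gate leads to the goal. Every other type has a module, described in the next proof.

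Each branch of such a module corresponds to an input of the gate. It ends by jumping to the number of that input and returning to $\mathsf{hub}$. The cost of a branch will be an intended term plus a constant that depends only on the branch. Put $C=(D+2)M$. We choose the weight of the returning transition so that it raises this constant to $C$. That weight is always at least 1.

**Lemma 10.** *Let gate $i$ have level $d$ and compute $f$. If $|p|\le3(D-d)$, then the value of $\mathsf{hub}$ with register $a=Ki+p$ is $f(p)+Cd$.*

*Proof.* We use induction on $d$. The case $d=0$ is clear. All offsets passed to inputs below have absolute value at most $3(D-d+1)$, so the induction hypothesis applies to them.

*Basic gates.* For min and max, the corresponding player chooses an input. For $g(p)\pm1$, the returning transition has weight $C\pm1$. For $g(p)\pm p$, perform Pay$(\pm2)$, jump from $i$ to $2i$, and perform Pay$(\mp1)$. Since $2(Ki+p)-(2Ki+p)=p$, this costs $M+p$ or $2M-p$.

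*Search gates.* Perform Pay$(D)$. The player of the outer optimisation then waits in a location of rate $D$. A transition with guard $y\le6$ and no reset leads to a location of the opponent. That location has rate $2D$ if the opponent is Min, and rate 0 if the opponent is Max. The opponent leaves under the guard $y\le6$, with one branch for each term of the gate.

Let $\tau=t+3\in[0,6]$ be the total delay in these two locations. Suppose first that the opponent does not wait, so that the cost so far is $D(a+\tau)$.

- For $g_1(p)-t$, no clock is reset. Play passes through Shift$(0)$, with rate $D+1$ in its first location. The delays are $M-a-\tau$ and $a$, and the register is again $a$. After Pay$(1)$, the total cost is $(D+1)M-\tau$.
- For $g_2(p)+t$, do the same with rate $D-1$ and Pay$(-1)$. The total cost is $DM+\tau$.
- For $h(p+t)$, reset $y$, then perform Pay$(-D)$ and Shift$(-3)$. The total cost is $DM$, and the register is $a+t$.

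Each branch thus yields its term plus $Cd$. If the opponent waits for a time $e$, the difference of rates changes the cost by $De$ to the opponent's disadvantage. The three terms are $D$-Lipschitz in $t$, so waiting does not help. The value is $f(p)+Cd$.

*Sum gates.* Max waits in a location of rate 0. A transition with guard $y\le KD^2$ and no reset leads to a location of Min with rate $\Lambda=3D^2+CD$. She leaves under the same guard by one of two branches. Let $t$ be the total delay.

- She resets $x$, waits at rate 0 until $y=KD^2$, and resets $y$. The register is now $KD^2-t$. A test checks that it equals $KD(D-j)+q$ for some $1\le j<D$ and $q\in[-3,3)$. If so, play proceeds to the input $g$ of gate $j$.
- She resets $y$, so the register is $a+t$. A test checks that the address is $(D+1)j$ for some $1\le j<D$. If so, play proceeds to the input $h$ of gate $j$.

A failed test leads to the goal at no cost. If $j$ is not the number of a sum gate, the target of the jump is arbitrary.

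Let $\Psi(t)$ be the smaller of the values of the two branches. If the first test succeeds, then $t=KDj-q$, so $a+t=K(i+Dj)+(p-q)$. The second test then succeeds only for $j=i$. Consequently

$$\Psi(KDi-q)=\min\{g(q),h(p-q)\}+Cd\qquad\text{for }q\in[-3,3),$$

and $\Psi(t)=0$ for every other $t$. By the restriction on sum gates, and since $\Psi\ge0$, the maximum of $\Psi$ is $f(p)+Cd$. Min guarantees this bound by not waiting.

Conversely, let Max choose an optimal $q\in[-2,2]$. If Min waits for a time $e\le1$, she lowers $\Psi$ by at most $De$ and pays $\Lambda e$. If she waits longer, she pays more than $\Lambda$. On the offsets under consideration, each level increases absolute values by at most $3D$. Hence $f(p)+Cd\le3D^2+CD=\Lambda$. In both cases Max obtains at least $f(p)+Cd$. ∎

*Proof of Proposition 6.* Lemma 10 gives $\mathsf{Val}(\mathcal G)=f(0)+Cs$. There are boundedly many modules, and each has size polynomial in $|\mathcal P|+\log s$. All weights are non-negative, and all constants are polynomial in $|\mathcal P|+s$.

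It remains to check divergence. A cycle through $\mathsf{hub}$ contains a returning transition, so its runs have weight at least 1. Any other cycle would stay in one loop of a jump, or among the locations of one challenge. Each turn would then move the register by at least 1, always in the same direction. This is impossible, since a cycle of the region graph can be followed arbitrarily often, while a shift can only be completed from a register in $[0,M]$. ∎

Only Min can get stuck in a play of $\mathcal G$. To avoid this, one may give her an exit to a sink with a self-loop of weight 1.

**Remark 11.** Apply the construction to a circuit describing $\mathsf{Grid}(N_j)$, with $\beta=4$ and $j=2^n$. The game has size polynomial in $n$. By Lemma 10, for address 1 and offsets in $[-1,1]$, the value of $\mathsf{hub}$ is at least $Cs$ at exactly $2N_j+1$ points. So this value function has triply exponentially many affine pieces.

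## 4 Interlude: cycles and short definitions

From now on, $\mathcal G$ is a gapped two-clock WTG. Let $\|\mathcal G\|$ be its size with constants in unary. "Polynomial" will mean polynomial in $\|\mathcal G\|$. With two clocks, the region graph $\mathcal R$ has polynomial size. Let $N$ be its number of vertices.

A step is *short* if its delay is at most $M+1$. Any longer delay can be replaced by $M+1$ without changing the edge or the resulting configuration. Let $B\ge1$ be a polynomially bounded integer that bounds the absolute weights of short steps. Put

$$C=NB,\qquad P=N(2C+1).$$

### 4.1 Signs of cycles

**Lemma 12.**

1. *Every path of $\mathcal R$ is followed by a run with any prescribed first valuation in its first region. It is also followed by a run with any prescribed last valuation in its last region.*
2. *Every cycle is* zero, positive *or* negative: *its runs all have weight $0$, all have weight at least $1$, or all have weight at most $-1$.*
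3. *Rotating a cycle preserves its sign. Each of the properties "zero", "negative" and "not negative" is preserved when one cycle with that property is inserted into another.*

*Proof.* (1) Describe a run by its starting date, the dates of its transitions, and the dates at which the clocks were last reset before it. The path followed depends only on how differences of these dates compare with integers. It is therefore unchanged if we apply to all dates an increasing bijection of $\mathbb R$ that commutes with $t\mapsto t+1$. Such a bijection can move the first valuation, or the last one, anywhere in its region.

(2) Regions are convex. So the runs following a path, given by their first valuation and their delays, form a convex set on which the weight is affine. Their weights form an interval, and the game is gapped.

(3) A run of short steps along $(\pi\pi')^{n+1}$ contains a run along $(\pi'\pi)^n$, and the two weights differ by at most $B|\pi\pi'|$. Letting $n$ grow shows that $\pi\pi'$ and $\pi'\pi$ have the same sign. An insertion is a rotation, followed by a concatenation and another rotation. ∎

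### 4.2 Light paths

An edge is **light** if it lies on a zero cycle. A path is light if all its edges are. A light cycle need not be zero, because a component may contain cycles of both signs. The next lemma controls the weights of light paths nevertheless.

**Lemma 13.** *Fix a vertex $v$, and consider light paths starting at $v$.*

1. *The weight of a run along such a path $\pi$ depends only on its first valuation $\nu$. We denote it by $w(\pi,\nu)$.*
2. *Suppose that $\pi_1,\pi_2$ have the same last vertex. Then $|w(\pi_1,\nu)-w(\pi_2,\nu)|$ is either $0$ for all $\nu$ or at least $1$ for all $\nu$. In the first case we write $\pi_1\sim\pi_2$.*
3. *If $\pi_1\sim\pi_2$, then $\pi_1e\sim\pi_2e$ for every light edge $e$ that extends them.*
4. *Suppose that the accumulated weight of some run along $\pi$ stays in an interval of length $2C$. Then $\pi\sim\pi'$ for a path $\pi'$ of length less than $P$ that uses only edges of $\pi$.*

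*Moreover, if a light edge leaves a vertex whose region is an open triangle, then the location of that vertex has rate $0$.*

*Proof.* For each light edge $e$, choose a possibly empty path $\bar e$ such that $e\bar e$ is a zero cycle. For $\pi=e_1\cdots e_n$, put $\bar\pi=\bar e_n\cdots\bar e_1$. We count empty paths as zero cycles here. By Lemma 12(3), $\pi\bar\pi$ and $\bar\pi\pi$ are zero cycles.

(1) Fix a run along $\bar\pi$ that ends at $\nu$. Every run along $\pi$ from $\nu$ has the opposite weight.

(2) Take a run along $\bar\pi_2$ that ends at $\nu$, and continue it along $\pi_1$. Its weight is $w(\pi_1,\nu)-w(\pi_2,\nu)$. It follows the cycle $\bar\pi_2\pi_1$, so Lemma 12(2) applies.

(3) The cycle $\bar e\,\bar\pi_2\pi_1\,e$ is obtained by inserting one zero cycle into another.

(4) By (2), the prefixes of $\pi$ fall into at most $2C+1$ classes for each last vertex, so into at most $P$ classes in all. By (3), $\pi$ is a walk in a graph whose vertices are these classes. Remove the loops of this walk.

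For the last claim, take a run along $e\bar e$. Since the triangle is open, we can start slightly earlier within it and lengthen the first delay accordingly. Both runs have weight 0, so the rate is 0. ∎

### 4.3 Short definitions

We work in the structure $(\mathbb R,+,<,0,1)$, and code $\top$ by $M+1$. A **definition** is a sequence of first-order formulas, each of which introduces a predicate and may use the earlier ones. It is **short** if its total length is polynomial. We use three known facts.

- **(F1)** A subset of $\mathbb R$ definable with real parameters is a finite union of intervals. This follows from quantifier elimination [9].
- **(F2)** A definition can be converted in polynomial time into a single equivalent formula. This is the abbreviation technique of [10, Chapter 7]; see also [3].
- **(F3)** A sentence of length $n$ can be decided by an alternating machine in time $2^{O(n)}$ with $O(n)$ alternations [4, 9].

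## 5 Gapped weighted timed games

**Theorem 14.** *For gapped two-clock WTGs, the Value and Existence Problems are in 2AExp(exp) with binary constants and in AExp(poly) with unary constants.*

A **position** $(v,\nu,c)$ consists of a vertex, a valuation in its region, and a real **budget** $c$. Each step subtracts its weight from the budget. Min *wins* if she reaches a goal with a non-negative budget. Let $\mathsf{Win}$ be the set of positions from which she can force a win.

For a set $S$ of positions, let $\mathsf{Pre}(S)$ consist of

- the goal positions with $c\ge0$;
- the positions of Min that have a step into $S$;
- the positions of Max that have a step, and all of whose steps lead into $S$.

As in any reachability game, $\mathsf{Win}$ is the least set $S$ with $\mathsf{Pre}(S)\subseteq S$. Our aim is a short definition of $\mathsf{Win}$.

### 5.1 Bounding the budget

**Lemma 15.** *There are sets $A,U$ of vertices with the following properties. For $c>C$, we have $(v,\nu,c)\in\mathsf{Win}$ if and only if $v\in A$. For $c<-C$, we have $(v,\nu,c)\in\mathsf{Win}$ if and only if $v\in U$.*

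*Proof.* Call an edge $e$ *wild* if both clocks are $\top$ in $r_e$ and the rate of its source favours the owner, that is, the rate is negative for Min or positive for Max. On the other edges, the owner loses nothing by using short steps.

Let $F$ be a set of wild edges. In the game $\mathcal G_F$, all steps are short, and taking a wild edge ends the play. Min then wins exactly when that edge belongs to $F$. Let $\mathsf{Win}_F$ be her winning set. We first prove the lemma for $\mathcal G_F$. By Lemma 12(1), a strategy on the finite graph $\mathcal R$ can be followed from any valuation.

Let $A_F$ be the set of vertices from which Min can force, in $\mathcal R$, a goal or an edge of $F$ before any other wild edge. She can do so within $N$ steps, so she wins from $A_F$ whenever $c>C$. Outside $A_F$ she loses with every budget.

From $v\in A_F$, play a first-cycle game on $\mathcal R$, in the manner of [8]. It stops when a wild edge is taken, a goal is reached, $A_F$ is left, or a cycle is closed. Min wins if it stops on an edge of $F$, or on a negative cycle without wild edges. Let $U_F$ be the set of vertices from which she wins this finite game.

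The winner extends his or her strategy by erasing each cycle as it closes. By Lemma 12(3), the path played is always a simple path with cycles inserted at its vertices. These cycles are all negative if Min is the winner, and none is negative if Max is the winner.

- If $v\notin U_F$, Max avoids $F$ as long as play stays in $A_F$, and he wins if it leaves $A_F$. Any run that reaches a goal has weight at least $-NB$. So Min loses when $c<-C$.
- If $v\in U_F$, a play either takes an edge of $F$ or stays in $A_F$ for ever. In the second case, it is eventually an infinite concatenation of negative cycles. The budget then exceeds $C$ at some point, and Min switches to her strategy for $A_F$. So she wins with every budget.

Now start from $F=\emptyset$. As long as possible, add to $F$ a wild edge of Min with target in $A_F$, or a wild edge of Max with target in $U_F$. Along an edge of the first kind, Min can make the budget exceed $C$. Along an edge of the second kind, the resulting budget is irrelevant. By induction, $\mathsf{Win}_F\subseteq\mathsf{Win}$ throughout.

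When the process stops, every wild edge of Min outside $F$ leads outside $A_F$. Along every wild edge of Max outside $F$, he can reach a vertex outside $U_F$ with a budget below $-C$. Hence $\mathsf{Pre}(\mathsf{Win}_F)\subseteq\mathsf{Win}_F$. It follows that $\mathsf{Win}=\mathsf{Win}_F$, and we take $A=A_F$ and $U=U_F$. ∎

### 5.2 Reducing to kernel games

A position is **in range** if its budget lies in $[-C,C]$. The **kernel** $\mathcal K$ is the set of edges that lie on a zero cycle of length at most $P$.

**Lemma 16.** *Up to the first time it leaves the range, a run takes each edge outside $\mathcal K$ at most $2C+1$ times.*

*Proof.* Suppose that $e$ is taken $2C+2$ times. Two of the budgets held just before these steps differ by less than 1. Between them, the run follows a cycle $e\pi$, which must be zero. So $\pi$ is light, and Lemma 13(4) gives $\pi'\sim\pi$ of length less than $P$. Then $e\pi'$ is a zero cycle, and $e\in\mathcal K$. ∎

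Inside the kernel, Lemma 13 will let us keep the budget in a finite memory. This leaves a game without weights, of the following kind.

**Definition 17.** A **kernel game** is a finite graph whose nodes and edges are labelled consistently by vertices and edges of $\mathcal R$. Each node $s$ inherits an owner and a region $r_s$, and has a set $E_s\subseteq r_s$ that is definable with parameters. If $r_s$ is a triangle, we require $E_s$ to be closed within $r_s$ under going back in time when Min owns $s$, and under letting time pass when Max owns $s$.

Let $\Diamond_eX$ be the set of valuations with some step along $e$ into $X$. Let $\Box_eX$ be the set of valuations all of whose steps along $e$ lead into $X$. The **solution** of the kernel game is the least family $(X_s)$ such that

$$X_s=E_s\cup\bigcup_{e:s\to s'}\Diamond_eX_{s'}\ \text{ at Min's nodes},\qquad X_s=E_s\cap\bigcap_{e:s\to s'}\Box_eX_{s'}\ \text{ at Max's nodes}.\tag{3}$$

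**Theorem 18.** *Given the graph of a two-clock kernel game, one can construct a definition of its solution from predicates for the sets $E_s$, in time polynomial in $\|\mathcal G\|$ and the size of the graph. The definition may also take Boolean parameters that switch edges on or off.*

We prove this in Section 5.3. First we use it to define $\mathsf{Win}$.

**Lemma 19.** *The set $\mathsf{Win}$ has a short definition, which can be computed in time $2^{\|\mathcal G\|^{O(1)}}$.*

*Proof.* Treat two sets $A,U$ of vertices as Boolean parameters. Let $W^0$ consist of the positions with $c>C$ and $v\in A$, and those with $c<-C$ and $v\in U$.

The set $W^{h+1}$ agrees with $W^0$ out of range. In range, it contains the goal positions with $c\ge0$, and the other positions from which Min wins the following game. Play stops at the first step that follows an edge outside $\mathcal K$ or leaves the range. Min wins if such a step occurs and ends in $W^h$.

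Suppose that $A,U$ are the sets of Lemma 15. Then $W^h\subseteq\mathsf{Win}$ for all $h$, by induction. Conversely, suppose that Min has a winning strategy from some position that makes at most $h$ steps outside $\mathcal K$ up to the first exit from the range. Then that position lies in $W^{h+1}$, again by induction. Lemma 16 therefore gives $W^H=\mathsf{Win}$, where $H-1$ is $2C+1$ times the number of edges of $\mathcal R$.

Every set closed under $\mathsf{Pre}$ contains $\mathsf{Win}$. So we need not compute $A$ and $U$:

$$\mathsf{Win}=\bigcap\{W^H:\ A,U\text{ are such that }\mathsf{Pre}(W^H)\subseteq W^H\}.$$

It remains to give a short definition of $W^{h+1}$ from $W^h$ at a position $(v,\nu,c)$ in range. If no edge of $\mathcal K$ leaves $v$, the condition is $(v,\nu,c)\in\mathsf{Pre}(W^h)$. Otherwise, we form a kernel game with parameters $\nu$ and $c$.

- Its nodes are the $\sim$-classes of the paths in $\mathcal K$ from $v$ of length less than $P$. For a fixed valuation, these paths have weights in $[-PB,PB]$. By Lemma 13(2), there are at most $N(2PB+1)$ nodes.
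- The node $s=[\pi]$ is labelled by the last vertex of $\pi$ and has budget $c_s=c-w(\pi,\nu)$. This number is defined by quantifying over a run along $\pi$.
- For $e\in\mathcal K$, there is an edge $[\pi]\to[\pi e]$ whenever $[\pi e]$ is a node. It is switched on when $c_{[\pi e]}\in[-C,C]$.
- Call a step from $s$ an *exit* if its edge of $\mathcal R$ does not label a switched-on edge from $s$. The set $E_s$ contains the valuations from which, with budget $c_s$, some exit (for Min) or every exit (for Max) ends in $W^h$.

Every node is labelled by a vertex on a zero cycle. So every node has an available step, and triangle nodes have rate 0 by Lemma 13. The sets $E_s$ therefore have the closure property of Definition 17.

By Lemma 13, a run from $(v,\nu,c)$ that follows a path $\pi$ in $\mathcal K$ and stays in range is at the node $[\pi]$, with budget $c_{[\pi]}$. Its next step is an exit exactly when it leaves $\mathcal K$ or the range. Thus $(v,\nu,c)\in W^{h+1}$ if and only if $\nu$ belongs to the solution at the node of the empty path. Theorem 18 gives a short definition of this condition.

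The kernel and the graphs above can be computed by enumerating the paths of length at most $P$ and evaluating one run along each. This takes exponential time. ∎

### 5.3 Solving two-clock kernel games

There are four kinds of region.

- A *point* consists of a single valuation.
- In a *side*, neither clock is $\top$ and exactly one clock is an integer.
- In a *triangle*, neither clock is $\top$ and the fractional parts are non-zero and distinct.
- The remaining regions are *tracks*. These are segments along which time passes: either the two fractional parts are equal, or one clock is $\top$.

The **index** of a valuation in a side or a triangle is the fractional part of $y-x$. This is the circular clock difference of [12, 17]. In a track, the index is the fractional part of a clock other than $\top$.

For $p\in(0,1)$, the **fibre** $p$ of a region consists of its valuations of index $p$. Every fibre of a point is defined to be that point. Fibres of triangles are open segments, ordered by time. All other fibres are singletons.

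For a subset $X$ of a region, define its two **shadows**:

$$\mathsf{Some}(X)=\{p:X\text{ meets fibre }p\},\qquad\mathsf{All}(X)=\{p:X\text{ contains fibre }p\}.$$

Call $X$ *initial* if it meets every fibre in an initial segment, and *final* if it meets every fibre in a final segment. Every set $\Diamond_eX$ is initial, since one can wait longer from an earlier valuation. Dually, every set $\Box_eX$ is final.

A **ray** is an initial or final segment of $(0,1)$, possibly empty or full. For a finite union of intervals $Z\subseteq(0,1)$, let $Z^+$ be the set of $p\in(0,1)$ such that $(p,p+\varepsilon)\subseteq Z$ for some $\varepsilon>0$. Define $Z^-$ in the same way with $(p-\varepsilon,p)$.

Call an operator on such sets **elementary** if it is the identity, $Z\mapsto Z^+$, $Z\mapsto Z^-$, or a *ray operator*. By a ray operator we mean a monotone, first-order definable operator whose value on $Z$ is a ray with endpoints among $0$, $1$, the endpoints of $Z$, and their mirror images under $p\mapsto1-p$. Conjugating an elementary operator by complementation gives an elementary operator.

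**Lemma 20.** *Let $e$ be an edge of $\mathcal R$, and let $X$ be a definable subset of its target region that is initial or final. Each shadow of $\Diamond_eX$ and of $\Box_eX$ is obtained by applying an elementary operator to a shadow of $X$. The operator comes from a fixed finite list. The choice of operator and shadow depends only on $e$ and on whether $X$ is taken as initial or final.*

*Proof.* By complementation, it suffices to treat $\Diamond_eX$. Let $r$ be the source region of $e$.

*Case 1: the target is a triangle.* Then no clock is reset, and the index is preserved. If $r_e\ne r$, every valuation of fibre $p$ can reach the whole of fibre $p$ of the target. Both shadows of $\Diamond_eX$ then equal $\mathsf{Some}(X)$.

If $r_e=r$, then $\mathsf{Some}(\Diamond_eX)=\mathsf{Some}(X)$. Moreover, $p\in\mathsf{All}(\Diamond_eX)$ exactly when $X$ has points arbitrarily close to the end of fibre $p$. So this shadow is $\mathsf{All}(X)$ if $X$ is initial, and $\mathsf{Some}(X)$ if $X$ is final.

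*Case 2: the target is not a triangle.* The two shadows of $X$ coincide. Call them $Z$. Let $J(p)$ be the set of $q$ such that fibre $q$ of the target can be reached along $e$ from fibre $p$ of $r$. Then

$$\mathsf{Some}(\Diamond_eX)=\{p:J(p)\cap Z\ne\emptyset\}.$$

If the source or the target is a point, then $J(p)=(0,1)$. Otherwise there are three possibilities.

- *$r_e$ is a side.* Only its integer clock can be reset, and $J(p)=\{p\}$.
- *$r_e$ is a triangle.* Exactly one clock is reset. Whichever it is, $J(p)=(p,1)$ if $y$ has the larger fractional part, and $J(p)=(0,p)$ otherwise.
- *$r_e$ is a track.* The indices reachable in $r_e$ form $[p,1)$ if $r_e=r$. They form $(p,1)$ or $(1-p,1)$ if the track is entered from a side, as a clock passes $M$. In all other cases they form $(0,1)$. The reset preserves or mirrors these indices.

So either $J(p)=\{p\}$ for all $p$, or the intervals $J(p)$ are nested and vary monotonically with $p$. We obtain the identity or a ray operator.

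Unless $r_e=r$ is a triangle, all valuations of a fibre of $r$ have the same successors, and so $\mathsf{All}(\Diamond_eX)=\mathsf{Some}(\Diamond_eX)$.

Suppose finally that $r_e=r$ is a triangle. Then $p\in\mathsf{All}(\Diamond_eX)$ exactly when valuations arbitrarily close to the end of fibre $p$ are reset into $X$. If both clocks are reset, this gives $Z$. Otherwise, assume that $y$ has the larger fractional part. Resetting $y$ yields indices that decrease to $p$, which gives $Z^+$. Resetting $x$ yields indices that increase to 1. The answer is then independent of $p$, so we have a ray operator. The other kind of triangle is symmetric, with $Z^-$ in place of $Z^+$. ∎

*Proof of Theorem 18.* Let $m$ be the number of nodes, and fix the values of all parameters. Let $X^n$ be the $n$-th iterate of (3), starting from empty sets. These sets are definable and increase with $n$. They are initial at Min's nodes and final at Max's nodes. Let $Z^n$ be the vector of their $2m$ shadows.

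**Step 1: the shadows satisfy their own recurrence.** On each fibre, the sets combined in one equation of (3) are all initial segments or all final segments. They are thus totally ordered by inclusion. Both shadows therefore commute with the finite unions and intersections in (3).

By Lemma 20, $Z^{n+1}=\Gamma(Z^n)$ for a monotone operator $\Gamma$. Each component of $\Gamma$ is a union or an intersection of a shadow of some $E_s$ and of elementary operators applied to components.

By (F1), the shadows of the sets $E_s$ have finitely many endpoints. These points and their mirror images cut $(0,1)$ into finitely many points and open intervals. Elementary operators preserve unions of these cells. So the increasing sequence $Z^n$ stabilises at some vector $Z^\infty$. By monotonicity, $Z^\infty$ is contained in every vector $Z$ of finite unions of intervals with $\Gamma(Z)\subseteq Z$.

**Step 2: guessing the rays.** The sequence $Z^n$ may take too long to stabilise for us to unroll it. Instead, replace each occurrence of a ray operator in $\Gamma$ by a constant ray. A ray is specified by one real number and two bits. Write $\theta$ for the tuple of these parameters, $\Gamma_\theta$ for the resulting operator, and $Z_\theta^n$ for its iterates from empty sets.

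The sequence $Z^n_\theta$ stabilises within $6m$ steps. To see this, fix $p$, and for each component $Z$ record whether $p$ belongs to $Z$, to $Z^+$ and to $Z^-$. On finite unions of intervals, the operators $Z\mapsto Z^\pm$ commute with finite unions and intersections. They also satisfy $(Z^+)^\pm=Z^\pm$ and $(Z^-)^\pm=Z^\pm$. So the $6m$ bits at one stage determine those at the next stage. The bits can only increase, which proves the claim.

Now choose $\theta$ to be the values that the ray operators take at $Z^\infty$. Then $\Gamma_\theta(Z^\infty)=Z^\infty$, and $\Gamma(Z)\subseteq\Gamma_\theta(Z)$ whenever $Z\subseteq Z^\infty$. Induction gives $Z^n\subseteq Z^n_\theta\subseteq Z^\infty$ for all $n$. Hence $Z^{6m}_\theta=Z^\infty$ for this $\theta$. Together with Step 1, this yields

$$Z^\infty=\bigcap\big\{Z^{6m}_\theta:\ \theta\text{ is such that }\Gamma(Z^{6m}_\theta)\subseteq Z^{6m}_\theta\big\}.$$

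This is a definition of polynomial length.

**Step 3: recovering the solution.** Call an edge *inner* if it stays within one triangle, resets no clock, and joins two nodes with the same owner. The term that an inner edge $s\to s'$ contributes to (3) is just $X_{s'}$. Indeed, $\Diamond_eX=X$ for initial $X$, and $\Box_eX=X$ for final $X$.

The term of any other edge is a definable monotone function of the shadows of $X_{s'}$. If the target is not a triangle, the shadows determine $X_{s'}$. If it is a triangle, the term is the union of the source fibres with index in $\mathsf{Some}(X_{s'})$ for $\Diamond_e$, or in $\mathsf{All}(X_{s'})$ for $\Box_e$.

Replace the terms of these other edges by their values at $Z^\infty$. At each valuation, what remains is a monotone Boolean system in at most $m$ unknowns. Its iterates $Y^n$ from empty sets stabilise within $m$ steps.

Once the shadows have stabilised, the increasing sequence $X^n$ obeys this same system. So it stabilises too, and its limit $X^\infty$ is the solution of the kernel game. As in Step 2, $X^n\subseteq Y^n\subseteq X^\infty$ for all $n$. Thus $X^\infty=Y^m$, which has a definition of polynomial length.

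All the formulas used depend only on the graph. A switch simply includes or omits the terms of its edge. ∎

**Complexity analysis (proof of Theorem 14).** Let $v_0$ be the initial vertex and $c$ the threshold. The Existence Problem asks whether $(v_0,\mathbf 0,c)\in\mathsf{Win}$. The Value Problem asks whether $(v_0,\mathbf 0,c')\in\mathsf{Win}$ for all $c'>c$.

Let $n$ be $\|\mathcal G\|$ plus the length of $c$. By Lemma 19 and (F2), each question is expressed by a sentence of length $n^{O(1)}$, computable in time $2^{n^{O(1)}}$. By (F3), it is decided in alternating time $2^{n^{O(1)}}$ with $n^{O(1)}$ alternations. With unary constants, $n$ is linear in the input length. With binary constants, it is at most exponential. This proves Theorem 14, and with Theorem 3 it proves Theorem 1. ∎
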